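# Incremental compression that is optimal at every stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franz, Antonenko and Soletskyi proved that a string $x$ of length $n$ can be compressed feature by feature to a description of length $K(x)+O(s\log n)$, where $s$ is the number of steps. Their best scheme reaches $K(x)+O(\log^2 n)$. Their theorem concerns the final description, and their features are partial programs. We extend the guarantee to all intermediate descriptions, using total features that may refer to their predecessors. Every $x$ has one sequence of such features that ends at $K(x)+O(\log n)$ and, for every $\alpha$, comes within $O(\log n)$ bits of the best model of complexity $\alpha$ after at most $\alpha+\sqrt{2K(x)\log n}+O(\log n)$ feature bits. The square-root term is optimal in the worst case, including its constant. We also show that a greedy choice of shortest features is optimal at every stage up to $O(\sqrt n\log n)$.

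## 1 Introduction

Learning systems often build their models in layers, each layer explaining some of what the previous ones have left unexplained. Such a system may be stopped at any point. We should therefore ask how good its model is at each stage, compared with a model of the same size designed from scratch.

Algorithmic information theory [8] measures the best possible compression of a string $x$ by its prefix Kolmogorov complexity $K(x)$. Franz, Antonenko and Soletskyi [4] introduced layers into this setting. They call a program $f$ a *feature* of $x$ if $f(r)=x$ for some *residual* $r$ with $l(f)+l(r)<l(x)$. They extract a shortest feature and repeat the operation on the residual. Their main theorem states that, for $n=l(x)$,

$$K(x)=\sum_{i=1}^{s}l(f_i)+K(r_s)+O(s\log n).\tag{1}$$

If each residual has to shrink by a fixed factor, the error becomes $O(\log^2 n)$.

Eq. (1) does not tell us whether the first few features form a good model. Moreover, as observed in [4], a universal interpreter is a feature of every sufficiently compressible string, although it explains nothing. The usual remedy is to require models to be total. The best description length achievable with a total model of complexity $\alpha$ is the minimum description length (MDL) function $\lambda_x(\alpha)$, a form of Kolmogorov's structure function.

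Gács, Tromp and Vitányi [6] and Vereshchagin and Vitányi [10] constructed near-optimal models for each $\alpha$ separately (see [9] for a survey). Those models need not refine one another. The same is true of the successively shorter two-part codes of Adriaans and Vitányi [1], where each model replaces the last. We ask whether a single sequence of refinements can follow the whole function $\lambda_x$. For random sources, the analogous question is known as successive refinement [3].

Our contributions are the following.

- We obtain eq. (1) with error $O(\log n)$, independently of $s$, from a sequence of total features that is also optimal at every intermediate stage. It reaches $\lambda_x(\alpha)+O(\log n)$ with at most $\sqrt{2K(x)\log n}+O(\log n)$ feature bits beyond $\alpha$ (Theorem 3.2). The information shared by two features is $O(\log n)$, compared with $O(|i-j|\log n)$ in [4].
- We prove a matching lower bound. If descriptions may be $\delta$ bits too long, the worst-case number of additional feature bits for strings of complexity at most $k\le n$ is
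$$(1+o(1))\sqrt{2k\log(n/\delta^2)}$$
throughout the range $c\log n\le\delta=o(\sqrt k)$, for a constant $c$ (Corollary 4.1).
- We show that the selection rule of [4], always taking a shortest feature, follows $\lambda_x$ within $O(\sqrt n\log n)$ once a margin is added to the compression condition (Theorem 3.1).

Our setting differs from that of [4] in two respects. Features must be total, and the decoding machine is not reset between them. The first change forces the second: stand-alone total features can lose a linear number of bits (Theorem 5.1). As in eq. (1), the choice of features is not required to be computable.

Chapter 2 gives the definitions. Chapter 3 presents the two compression schemes, and Chapter 4 proves the lower bound.

## 2 Main idea, definitions and basic properties

### 2.1 Main idea

Suppose that $x$ has a rough model of complexity $\alpha_1$ and a better one of complexity $\alpha_2>\alpha_1$. We would like to pay $\alpha_1$ bits for the first and only $\alpha_2-\alpha_1$ further bits for the second. This is plausible, because an optimal model of complexity $\alpha$ can be computed from about $\alpha$ digits of a halting probability [6, 10]. The second model can reuse the digits bought for the first.

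There is an obstacle. A model obtained by refinement remembers at which complexities the earlier improvements occurred and how large they were. This record can cost about $\log n$ bits per step, and a model designed from scratch does not pay for it.

If we can afford $E$ additional bits, then after $j$ steps only $E-j\log n$ of them remain for looking ahead. Steps of these sizes cover a total of about $E^2/(2\log n)$ bits. Equating this with $K(x)$ gives $E=\sqrt{2K(x)\log n}$. We shall prove that this estimate is correct in both directions. A similar balance between the size and the number of blocks occurs in Gács's coding of infinite sequences [5].

### 2.2 Preliminaries

Let $\mathcal B=\{0,1\}$, and let $l(x)$ be the length of $x$. Logarithms are binary. The reference universal prefix machine is $U$, and $U(p\mid y)$ is its output on program $p$ with condition $y$. It defines $K(x\mid y)$ and $I(x:y)=K(y)-K(y\mid x)$. Throughout, $n=l(x)$ is sufficiently large.

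A *model* is a nonempty set $A\subseteq\mathcal B^n$, and $K(A)$ is the complexity of the list of its elements. The MDL function is

$$\lambda_x(\alpha)=\min\{K(A)+\log|A| : x\in A,\ K(A)\le\alpha\},$$

where $\min\emptyset=\infty$.

We also fix a universal machine $V$ with a one-way input tape that may continue to read and print after printing a result. It simulates any other machine of this kind after reading a fixed prefix.

### 2.3 Definitions

**Definition 2.1.** A **chain** for $x$ consists of $s\ge0$ **features** $f_1,\dots,f_s$ and **residuals** $r_0=x,r_1,\dots,r_s$ with the following properties for $1\le i\le s$. Having read exactly $f_1\cdots f_i$, the machine $V$ prints its $i$-th result, which is the complete table of a map

$$\varphi_i:\mathcal B^{l(r_i)}\to\mathcal B^{l(r_{i-1})}\quad\text{with}\quad\varphi_i(r_i)=r_{i-1}.$$

In addition, the **compression condition** $l(f_i)+l(r_i)<l(r_{i-1})$ holds.

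At **stage** $i$, the model length and the description length are

$$L_i=\sum_{j\le i}l(f_j),\qquad D_i=L_i+l(r_i).$$

The compression condition says that $n=D_0>D_1>\dots>D_s$.

In both of our schemes $r_i=\varphi_i'(r_{i-1})$, where the **descriptive map** $\varphi_i'$ returns the lexicographically first preimage under $\varphi_i$, or a string of zeros if there is none. Thus the descriptive maps are total as well, and one fixed program computes them from the features.

**Definition 2.2.** A chain has **delay** $E$ and **slack** $\delta$ if for every $\alpha$ some stage $i$ satisfies

$$L_i\le\alpha+E\quad\text{and}\quad D_i\le\lambda_x(\alpha)+\delta.$$

Equivalently, every model $A\ni x$ is *matched* by a stage with $L_i\le K(A)+E$ and $D_i\le K(A)+\log|A|+\delta$.

### 2.4 Basic properties

The first lemma shows that no stage can beat $\lambda_x$ beyond logarithmic precision.

**Lemma 2.1.** *Let $A_0=\mathcal B^n$, and let $A_i$ be the range of $\varphi_1\circ\dots\circ\varphi_i$. Then $A_0\supseteq\dots\supseteq A_s\ni x$, $K(A_i)\le L_i+O(\log n)$ and $\log|A_i|\le l(r_i)$.*

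*Proof.* The tables, and hence $A_i$, can be computed from $n$, $i\le n$ and $f_1\cdots f_i$. The other assertions follow from Definition 2.1. ∎

Next, a bound on the slack yields eq. (1), together with versions of the incompressibility and orthogonality theorems of [4].

**Lemma 2.2 (Partition of information).** *For a chain with slack $\delta$, the following hold up to $O(\delta+\log n)$:*

1. $K(x)=D_s=\sum_{i=1}^s l(f_i)+K(r_s)$.
2. $K(x)=L_i+K(r_i\mid f_1\cdots f_i)$ *for every* $i$.
3. $K(f_i\mid f_1\cdots f_{i-1},\,f_{i+1}\cdots f_sr_s)=l(f_i)$, *and* $I(f_j:f_i)=0$ *for* $j\ne i$.

*Proof.* Matching the model $\{x\}$ gives $D_s\le K(x)+\delta+O(1)$. The string $z=f_1\cdots f_sr_s$ has length $D_s$ and, together with $s$, determines $x$.

Write $z=z'yz''$. Replacing $y$ by a shortest program for it given $z',z''$ shows that

$$K(x)\le D_s-l(y)+K(y\mid z',z'')+O(\log n).$$

Hence $K(y\mid z',z'')\ge l(y)-\delta-O(\log n)$, while $K(y)\le l(y)+O(\log n)$. Taking $y=r_s$ gives assertion 1. Taking $y=f_i$ gives assertion 3, since $f_j$ can be located in $z'$ or $z''$ with $O(\log n)$ bits.

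Finally, $r_i$ is computable from $z$, $i$ and $s$. Therefore $K(x)\le L_i+K(r_i\mid f_1\cdots f_i)+O(\log n)\le D_s+O(\log n)$. ∎

Our main tool is a weighted form of the canonical models of [6, 10]. It arranges halting programs side by side, a device also used in [7].

Given $n$, enumerate all programs $p$ for which $U(p)$ is a model $A_p$. In order of appearance, assign them adjacent half-open intervals $I_p$ of length $2^{-l(p)}$, starting at $0$. These fill an interval $[0,\omega)$ with $0<\omega\le1$.

Let $\omega_t$ be the largest multiple of $2^{-t}$ strictly below $\omega$, and put $\omega_\infty=\omega$. Then $\omega_0=0$ and $\omega-\omega_t\le2^{-t}$. The $t$ binary digits of $\omega_t$ determine every $\omega_{t'}$ with $t'\le t$. For $y\in\mathcal B^n$ and $0\le\xi\le\xi'\le\omega$, define

$$\mu(y;\xi,\xi')=\sum_{p:\,y\in A_p}\frac{|I_p\cap[\xi,\xi')|}{|A_p|},\qquad \mu_{t,t'}(y)=\mu(y;\omega_t,\omega_{t'}).$$

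Summing over $y$ gives

$$\sum_y\mu(y;\xi,\xi')=\xi'-\xi,\qquad\sum_y\mu_{t,t'}(y)\le2^{-t}.\tag{2}$$

The dyadic rationals below $\omega$ can be enumerated. For dyadic $\xi\le\xi'<\omega$, the rational number $\mu(y;\xi,\xi')$ can be computed by waiting until the intervals pass $\xi'$.

**Lemma 2.3.** *Let $x\in A$ and $K(A)=\alpha$, and let $w\ge1$ be an integer. Some positive multiple $q\le\alpha+w$ of $w$ satisfies*

$$\mu_{q-w,q}(x)\ge\frac{2^{-\alpha}}{2(\alpha+1)|A|}.$$

*Proof.* Let $p$ be a shortest program for $A$, and let $Q$ be the least multiple of $w$ exceeding $\alpha$. Since $\omega-\omega_Q\le2^{-\alpha-1}$, at least half of $I_p$ lies in $[0,\omega_Q)$. This interval consists of $Q/w\le\alpha+1$ pieces $[\omega_{q-w},\omega_q)$. Take the piece containing the largest part of $I_p$. ∎

## 3 Incremental compression by total features

### 3.1 Properties of a single greedy step

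Suppose that $F_i=\langle n,f_1,\dots,f_i\rangle$ and $r_i$ have been chosen. Call a program $f$ **admissible** if $U(f\mid F_i)$ is the table of a map $\mathcal B^\rho\to\mathcal B^{l(r_i)}$ whose range contains $r_i$, and

$$l(f)+\rho+\sqrt n\,\log(l(f)+2)<l(r_i).\tag{3}$$

The **greedy scheme** takes any shortest admissible program as $f_{i+1}$ and the first preimage of $r_i$ as $r_{i+1}$. It stops when no program is admissible.

The margin in (3) makes it profitable to move accidental information from the feature into the residual. It also gives $s\le\sqrt n$.

To obtain a chain on $V$, we prepend to $f_1$ a header containing $n$ and an interpreter. Its $O(\log n)$ bits fit into the margin. We leave them out of $L_i$ in Sections 3.1 and 3.2.

Almost every bit of a shortest feature buys a further digit of $\omega$. The proof uses the distance of a program from the end of an enumeration, as in [9, Section 4].

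**Lemma 3.1.** *There are integers $0\le t_i\le L_i$ with $L_i-t_i=O(\sqrt n\log n)$, and a fixed algorithm that computes from $F_i$ a dyadic number $\xi_i\in[\omega_{t_i},\omega)$.*

*Proof.* Start with $t_0=\xi_0=0$. Note that truncating $\xi_i$ to $t_i$ digits gives $\omega_{t_i}$. Let $b=c\lceil\log n\rceil$ for a sufficiently large integer constant $c$.

Put $k=l(f_{i+1})$. Enumerate the programs of length at most $k$ whose output given $F_i$ is either a table or a pair $(\xi,z)$, with $\xi<\omega$ dyadic and $z$ a string. There are $M\le2^k$ of them. Let $a$ be the position of $f_{i+1}$, counted from zero, and define $e$ by

$$2^e\le M-a<2^{e+1}.$$

Divide the positions into consecutive blocks of size $2^e$. The block containing $a$ is completely filled, and $k-e$ bits specify it. Let $\mathcal B^\rho$ be the domain of $\varphi_{i+1}$. Merge all tables $\mathcal B^\rho\to\mathcal B^{l(r_i)}$ in that block into one table on $\mathcal B^{\rho+e}$, filling unused entries with zeros. Its range contains $r_i$, and it has a program of length at most $k-e+b$ given $F_i$.

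Suppose that $e-b>b(k+2)/\sqrt n$. Then this program is shorter than $f_{i+1}$. It increases the sum of the first two terms of (3) by at most $b$, and it decreases the third by at least $\sqrt n\,(e-b)/(k+2)>b$. It is therefore admissible, a contradiction. Hence

$$e\le b+b(k+2)/\sqrt n.\tag{4}$$

Let $\xi_{i+1}$ be the maximum of $\xi_i$ and all numbers $\xi$ printed by programs listed before $f_{i+1}$. It is computable from $F_{i+1}$. Put $t_{i+1}=t_i+\max\{0,k-e-b\}$.

If $t_{i+1}>t_i$, each pair $(\omega_{t_{i+1}},z)$ with $z\in\mathcal B^{e+1}$ has a program of length at most $t_{i+1}-t_i+e+b=k$ given $F_i$. Fewer than $2^{e+1}$ programs follow $f_{i+1}$, so one of these precedes it. Thus $\xi_{i+1}\ge\omega_{t_{i+1}}$, which also holds if $t_{i+1}=t_i$.

Summing (4) over the steps gives $L_i-t_i\le2bs+b(n+2s)/\sqrt n=O(\sqrt n\log n)$. ∎

### 3.2 The greedy scheme

**Theorem 3.1 (Shortest features follow the MDL function).** *Every run of the greedy scheme has delay and slack $O(\sqrt n\log n)$.*

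*Proof.* Let $x\in A$ and $K(A)=\alpha$. We may assume that $\alpha+\log|A|<n$, since otherwise stage $0$ matches $A$. Lemma 2.3 with $w=1$ gives $q\le\alpha+1$ and an integer $m\le\alpha+\log|A|+O(\log n)$ such that $x$ belongs to

$$G=\{y:\mu_{q-1,q}(y)\ge2^{-m}\}.$$

By (2), $|G|\le2^\rho$ with $\rho=m-q+1$.

At stage $j$, the image of $G$ under $\varphi_j'\circ\dots\circ\varphi_1'$ contains $r_j$. By Lemma 3.1, a table on $\mathcal B^\rho$ listing this image has a program $p_j$ of length at most $\max\{0,q-t_j\}+O(\log n)$ given $F_j$. With $\eta=\max_j(L_j-t_j)$, we obtain

$$L_j+l(p_j)\le\max\{L_j,q+\eta\}+O(\log n).\tag{5}$$

Let $i$ be the first stage at which $p_i$ is not admissible. It exists because the scheme stops. For $j<i$ we have $l(f_{j+1})\le l(p_j)$, so iterating (5) gives

$$L_i\le q+\eta+O(s\log n)\le\alpha+O(\sqrt n\log n).$$

Since $p_i$ violates (3), another application of (5) gives

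$$D_i\le L_i+l(p_i)+\rho+O(\sqrt n\log n)\le q+\rho+O(\sqrt n\log n).$$

As $q+\rho=m+1$, stage $i$ matches $A$. ∎

### 3.3 On the cost of many compression steps

For logarithmic slack we cannot afford to lose even one bit per step. The layered Kraft–Chaitin theorem of Barmpalias and Lewis-Pye [2] avoids such losses. It was mentioned in [4] as a possible tool, but not adapted there. We need only the following form of it, with a weaker constant, and include a short proof.

**Lemma 3.2 (Layered codes, after [2]).** *Suppose that a rooted tree is enumerated, each node after its parent. Let the nodes carry integers $d_\nu$ that equal $0$ at the root, increase strictly from parent to child, and satisfy $\sum_{\nu\ne\mathrm{root}}2^{-d_\nu}\le1/3$. Then one can effectively issue to each node one or more codewords of length $d_\nu$ such that:*

1. *each codeword of a child extends a codeword of its parent;*
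2. *the codewords issued to the children of any one node are pairwise incomparable.*

*Proof.* Each node keeps a stock of unused strings. Initially the root has the empty string as its codeword and in its stock. All other stocks start empty.

When a node $\nu$ with parent $\nu'$ appears, run the following procedure $\mathrm{Issue}(\nu)$.

- If the stock of $\nu'$ has no string of length at most $d_\nu$, first run $\mathrm{Issue}(\nu')$.
- Take the longest string $z$ of length at most $d_\nu$ in that stock, and let $e=d_\nu-l(z)$. Replace $z$ by the $e$ strings $z1,z01,\dots,z0^{e-1}1$.
- Make $z0^e$ a codeword of $\nu$ and add it to the stock of $\nu$.

The strings in the stock of $\nu$ always have distinct lengths, all at least $d_\nu$. Indeed, taking the longest $z$ preserves distinctness, and $\mathrm{Issue}(\nu)$ is called only when that stock has no string of length $d_\nu$. Give a string $z$ the weight $2^{-l(z)}$. Then the stock of $\nu$ weighs less than $2^{1-d_\nu}$, and all stocks together always weigh $1$.

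The procedure can fail only if the root's stock has no string of length at most $d_\nu$ for one of its children $\nu$. That stock would then weigh less than $2^{-d_\nu}\le1/3$, and the others at most $2/3$ in total. This is impossible.

Property 1 holds by construction. Viewed as intervals, strings are only split or moved from parent to child, which gives property 2. ∎

### 3.4 An optimal compression scheme

**Theorem 3.2 (Optimality at every stage).** *Let $w$ be an integer with $\log n\le w\le\sqrt n/2$, and put $\Lambda=\lceil\log(n/w^2)\rceil$. Every $x\in\mathcal B^n$ has a chain with slack $O(w)$ and delay*

$$(\Lambda+\log\Lambda+2)\sqrt{2K(x)/\Lambda}+O(w).\tag{6}$$

*In particular, $x$ has a chain such that for every $\alpha$ some stage satisfies*

$$L_i\le\alpha+\sqrt{2K(x)\log n}+O(\log n),\qquad D_i\le\lambda_x(\alpha)+O(\log n).$$

*For this chain, $I(f_i:f_j)=O(\log n)$ whenever $i\ne j$, and*

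$$K(x)=\sum_{i=1}^s l(f_i)+K(r_s)+O(\log n).$$

*Proof.* We construct an enumerable tree of nested models, encode it by Lemma 3.2, and select a path for $x$.

**Windows.** Note that $2\le\Lambda\le w$. Put $\kappa=\min\{K(\{x\}),n\}$ and $J=\lceil\sqrt{2\kappa/\Lambda}\,\rceil$. Then $J\le n/w$. For $1\le j\le J$, let

$$\Delta_j=w\left\lceil\frac{(J-j+1)\Lambda}{w}\right\rceil,\qquad T_j=\Delta_1+\dots+\Delta_j,\qquad T_0=0.$$

We have $\kappa<\Lambda J(J+1)/2\le T_J\le J(J\Lambda+w)\le7n$. *Window* $j$ consists of the multiples of $w$ in $(T_{j-1},T_j]$.

The first feature will begin with a header $h$. It contains the prefix that selects our decoder, the string $1^w0$, and three integers $n,J,\theta$ written with $w+1$ bits each. Its length is $O(w)$ and does not depend on $\theta$. We set $\theta=\max\{0,n-l(h)-5w\}$.

**Records.** Call a string $u$ a *guess* if the binary fraction $0.u$ is below $\omega$. Write $u[q]$ for its prefix of length $q$. For a positive multiple $q\le l(u)$ of $w$, let $m_u(y,q)$ be the least positive multiple $m$ of $w$ with

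$$\mu\bigl(y;\,0.u[q-w],\,0.u[q]\bigr)\ge2^{-m},$$

or $\infty$ if there is none.

If $l(u)\ge T_j$, the *record of $y$ through window $j$* is the list obtained as follows. Start with an empty list and the threshold $\theta$. In each of the windows $1,\dots,j$, take the first $q$ minimizing $m=m_u(y,q)$. If $m$ is below the threshold, append $(q,m)$ and make $m$ the new threshold.

A record is determined by at most one point from each window and by its set of values $m$. Each window offers at most $J\Lambda/w+2$ choices. With $N=\lfloor n/w\rfloor$ and $z=Jw/n\le1$, the number of possible sets of values is at most

$$\sum_{a\le j}\binom Na\le z^{-j}(1+z)^N\le\left(\frac{n}{Jw}\right)^j\exp(J).$$

The number of records through window $j$ is therefore at most

$$\left(\Bigl(\Lambda+\frac{2w}J\Bigr)\frac n{w^2}\right)^j\exp(J)\le\left(\Lambda2^\Lambda\Bigl(1+\frac wJ\Bigr)\right)^j\exp(J)\le2^{H_j},$$

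where $H_j=j\Lambda+\lceil J\log\Lambda\rceil+2J+2w$. The windows shrink at the rate at which this cost grows:

$$\Delta_j+H_{j-1}\le J(\Lambda+\log\Lambda+2)+O(w).\tag{7}$$

**Nodes.** Consider triples $\nu=(u,\pi,m)$ in which

- $u$ is a guess whose length $q$ lies in some window $j$;
- $\pi$ is a record through window $j-1$;
- $m$ is a positive multiple of $w$ below the final threshold of $\pi$.

Such a triple is a *node* if the set

$$A_\nu=\{y\in\mathcal B^n: y\text{ has record }\pi\text{ through window }j-1\text{ under }u,\ \ m_u(y,q)=m\}$$

is nonempty. We add a root with the set $\mathcal B^n$. Given the header, the nodes can be enumerated and their sets computed.

If $\pi$ is empty, the *predecessor* of $\nu$ is the root. If $\pi$ consists of $\pi'$ followed by $(q',m')$, the predecessor is $(u[q'],\pi',m')$. By the definition of a record, the predecessor is a node and its set contains $A_\nu$.

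Let $d_{\mathrm{root}}=0$ and

$$d_\nu=4w+\min\{\,m-\lceil\log|A_\nu|\rceil,\ q+H_{j-1}\,\}.\tag{8}$$

For fixed $u$ and $m$, the sets belonging to different records $\pi$ are disjoint. Hence (2) gives $\sum_\pi|A_\nu|2^{-m}\le2^{w-q}$. This implies $d_\nu\ge4w$, and also

$$\sum_\pi2^{-d_\nu}\le2^{-4w}\sum_\pi\bigl(2|A_\nu|2^{-m}+2^{-q-H_{j-1}}\bigr)\le3\cdot2^{-3w-q}.$$

There are at most $2^q$ guesses of length $q$, at most $7n$ lengths $q$, and at most $n$ values $m$. So $\sum_{\nu\ne\mathrm{root}}2^{-d_\nu}\le21n^22^{-3w}\le1/3$.

Define the *parent* of $\nu$ to be the nearest of its iterated predecessors with a smaller value of $d$. Lemma 3.2 applies to the resulting tree.

**Decoder.** Put $\rho_{\mathrm{root}}=n$ and $\rho_\nu=m+4w-d_\nu$. By (8), $|A_\nu|\le2^{\rho_\nu}$. We can thus write the lexicographic index of an element of $A_\nu$, counted from zero, with $\rho_\nu$ bits.

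The decoder reads the header and starts at the root. Having read a codeword of a node $\nu'$, it continues until it has read a codeword of a child $\nu$. These codewords form an enumerable prefix-free set. The decoder therefore stops at the right place if it reads a further bit only after finding such a codeword that properly extends the bits already read.

It then prints the table $\mathcal B^{\rho_\nu}\to\mathcal B^{\rho_{\nu'}}$ that converts the index of each element of $A_\nu$ into its index in $A_{\nu'}$. Unused arguments are sent to zero.

**The chain of $x$.** Let $u$ consist of the $T_J$ digits of $\omega_{T_J}$, and compute the record of $x$ through window $J$. Each entry $(q,m)$, with the list $\pi$ of earlier entries, gives a node $(u[q],\pi,m)$ whose set contains $x$. Call these the *record nodes*. If there are none, use the empty chain.

Otherwise, let $\nu_1,\dots,\nu_s$ be the nodes after the root on the tree path to the last record node. Choose a codeword of $\nu_s$ and cut it at the lengths $d_{\nu_1},\dots,d_{\nu_s}$. The pieces, with $h$ prepended to the first, are the features. The residual $r_i$ is the index of $x$ in $A_{\nu_i}$. If $m_i$ is the last component of $\nu_i$, then

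$$L_i=l(h)+d_{\nu_i},\qquad D_i=l(h)+4w+m_i.$$

The compression condition holds because $\theta>m_1>\dots>m_s$.

By the definition of a parent, a record node omitted from the path is followed by a node on the path with no larger $d$ and with smaller $m$. Consequently, for every entry $(q,m)$ of the record, with $q$ in window $j$, some stage satisfies

$$L_i\le T_j+H_{j-1}+O(w),\qquad D_i\le m+O(w).\tag{9}$$

**Comparison with an arbitrary model.** Let $x\in A$ and $K(A)=\alpha$. If $\alpha\ge n$, stage $0$ matches $A$. If $\alpha>K(\{x\})$, any stage matching $\{x\}$ matches $A$. We may therefore assume $\alpha\le\kappa$.

Lemma 2.3 gives a multiple $q\le\alpha+w$ of $w$ with

$$m_u(x,q)\le\alpha+\log|A|+O(w).$$

Since $T_J>\alpha$ is a multiple of $w$, the point $q$ lies in some window $j$. After that window the threshold is at most $m_u(x,q)$.

If the record is still empty at that point, then $n\le\theta+O(w)\le\alpha+\log|A|+O(w)$, and stage $0$ matches $A$. Otherwise apply (9) to its latest entry. Since $T_{j-1}<q\le\alpha+w$, we obtain a stage with

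$$L_i\le\alpha+\Delta_j+H_{j-1}+O(w),\qquad D_i\le\alpha+\log|A|+O(w).$$

Together with (7) and $J\le\sqrt{2K(x)/\Lambda}+O(1)$, this proves (6).

Finally, take $w=8\lceil\log n\rceil$. Then $\Lambda\le\log n-2\log\log n-5$, so

$$\frac{(\Lambda+\log\Lambda+2)^2}{\Lambda}=\Lambda+2\log\Lambda+4+o(1)\le\log n.$$

This gives the stated delay. The remaining assertions follow from Lemma 2.2. ∎

### 3.5 Comparison of compression schemes

| | Plain scheme of [4] | Fixed-factor scheme of [4] | Theorem 3.1 | Theorem 3.2 |
|---|---|---|---|---|
| Features | partial, stand-alone | partial, stand-alone | total, may use predecessors | total, may use predecessors |
| Worst-case bound on the error in (1) | $O(n\log n)$ | $O(\log^2n)$ | $O(\sqrt n\log n)$ | $O(\log n)$ |
| Slack | not addressed | not addressed | $O(\sqrt n\log n)$ | $O(\log n)$ |
| Delay | not addressed | not addressed | $O(\sqrt n\log n)$ | $\sqrt{2K(x)\log n}+O(\log n)$ |

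A small final error alone can be obtained with one feature that prints $x$, but its delay can be about $K(x)$. Theorem 3.2 obtains logarithmic error for all model complexities with a single chain.

## 4 The limits of incremental compression

We now show that the record has to be paid for. As in the construction of strings with a prescribed structure function [10], we select nested sets that avoid unexpectedly good models. Here the shape is random, and we prove that any good chain reveals it.

**Theorem 4.1 (The delay is unavoidable).** *Fix $0<\varepsilon\le1/2$. Let $k=k(n)\le n$ and $w=w(n)\ge\log n$ be integers such that $\Lambda=\lceil\log(n/w^2)\rceil\to\infty$ and $w=o(\sqrt{k\Lambda})$. For all sufficiently large $n$, some $x\in\mathcal B^n$ with $K(x)\le k$ has no chain with slack $w$ and delay*

$$E=(1-\varepsilon)\sqrt{2k\Lambda}.$$

*Proof.* **Parameters.** Let $v=cw$ for a sufficiently large integer constant $c$, and put $R=\lceil(E+v)/\Lambda\rceil+1$. The constants in the terms $O(w)$ and $O(\log n)$ below do not depend on $c$.

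Since $\Lambda\le w=o(\sqrt{k\Lambda})$, we have $\Lambda=o(k)$, $w=o(k)$ and $R\Lambda=(1+o(1))E=o(k)$. The numbers

$$X=\frac{\varepsilon k}{20vR},\qquad Y=\frac{\varepsilon n}{20vR}$$

tend to infinity, and $XY=\Theta(\Lambda2^\Lambda)$. We can therefore choose integer powers of two $B_1\le X$ and $B_2\le Y$, both at least $1$, with $B_1B_2=2^\Lambda$.

Let $\Sigma=\{0,\dots,B_1-1\}\times\{0,\dots,B_2-1\}$. There will be $R$ rounds, each using one letter of $\Sigma$. Put

$$T_1=0,\qquad T_{j+1}=T_j+2vB_1+(R-j)\Lambda.$$

The letter $(a,b)$ in round $j$ determines

$$q_j=T_j+2va,\qquad m_j=n-2v(jB_2+b),\qquad g_j=m_j-q_j.$$

Set $q_0=0$ and $m_0=g_0=n$. For every sequence of letters we have $m_j\le m_{j-1}-2v$ and $g_j\le g_{j-1}-2v$, as well as

$$q_j+2v+(R-j)\Lambda\le T_{j+1}\le q_{j+1}\qquad(1\le j<R).\tag{10}$$

Moreover,

$$q_R\le2vB_1R+\Lambda R^2/2\le\bigl(\varepsilon/10+(1-\varepsilon)^2+o(1)\bigr)k\le(1-\varepsilon)k.$$

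Since $m_R\ge(1-\varepsilon/5)n$, it follows that $g_R\ge4\varepsilon n/5\ge R\Lambda$.

**Nested sets.** For $q\le n$, define the weights

$$W_q(y)=\sum_{t=0}^q2^t\mu_{t,q}(y),\qquad W(y)=\sum_{t=0}^n2^t\mu_{t,\infty}(y).$$

Then $W_q\le W$, and $\sum_yW(y)\le n+1$ by (2). We write $W(P)$ for the total weight of a set $P$.

For the words $\tau\in\Sigma^j$ we construct pairwise disjoint sets $S_\tau$ of size $2^{g_j-j\Lambda}$. The empty word receives $\mathcal B^n$. Given $\tau\in\Sigma^{j-1}$, split $S_\tau$ lexicographically into $2^\Lambda$ equal blocks $P_{\tau\gamma}$, one for each $\gamma\in\Sigma$. Let $S_{\tau\gamma}$ consist of the $2^{g_j-j\Lambda}$ elements of $P_{\tau\gamma}$ with the smallest weights $W_{q_j}$, breaking ties lexicographically.

At most half of the block is selected. Hence every $y\in S_{\tau\gamma}$ satisfies

$$W_{q_j}(y)\le\frac{2W(P_{\tau\gamma})}{|P_{\tau\gamma}|}=2^{1+j\Lambda-g_{j-1}}\,W(P_{\tau\gamma}).\tag{11}$$

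The competing models forget all letters but the last:

$$G_{j,\gamma}=\bigcup_{\tau\in\Sigma^{j-1}}S_{\tau\gamma}.$$

All values of $q$ in earlier rounds are at most $T_j\le q_j$. Thus $G_{j,\gamma}$ is computable from $\omega_{q_j}$ and $O(\log n)$ bits of parameters, and

$$K(G_{j,\gamma})\le q_j+O(\log n),\qquad\log|G_{j,\gamma}|\le g_j.\tag{12}$$

**Letters revealed by a model.** Put $\mu_t(A)=\min_{y\in A}\mu_{0,t}(y)$, which is nondecreasing in $t$. Say that $A$ *reveals* $\gamma$ in round $j<R$ if the numbers $q_j,m_j$ determined by $\gamma$ satisfy

$$\mu_{q_j}(A)<2^{-m_j-v}\le\mu_{q_j+v}(A)\le\mu_{T_{j+1}}(A)<2^{-m_j+v}.\tag{13}$$

A model reveals at most one letter in each round. Indeed, the possible values of $m_j$ are $2v$ apart, so $\mu_{T_{j+1}}(A)$ determines $m_j$. The first $t$ with $\mu_t(A)\ge2^{-m_j-v}$ then determines $q_j$.

For $\tau\in\Sigma^j$ with $0\le j<R$, let

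$$N(\tau)=\sum_{t=0}^n2^t\sum_p|I_p\cap[\omega_t,\omega)|,$$

where the inner sum runs over the programs whose models reveal $\tau$ in rounds $1,\dots,j$. By uniqueness, $\sum_{\tau\in\Sigma^j}N(\tau)\le n+1$.

**Choice of $x$.** Take $\sigma\in\Sigma^R$ uniformly at random, and write $\sigma[j]$ for its first $j$ letters. The expectation of

$$\sum_{j=1}^R2^{j\Lambda}W(P_{\sigma[j]})+\sum_{j=0}^{R-1}2^{j\Lambda}N(\sigma[j])\tag{14}$$

is at most $2R(n+1)\le n^3$. Fix $\sigma$ for which (14) is at most $n^3$, and let $x$ be the first element of $S_\sigma$. From now on, $q_j,m_j,g_j$ refer to this $\sigma$.

The string $x$ is computable from $\omega_{q_R}$, $\sigma$ and the parameters. Hence $K(x)\le q_R+R\Lambda+O(\log n)\le k$. By (11) and (14),

$$\mu_{t,q_j}(x)\le2n^3\,2^{-t-g_{j-1}}\qquad(1\le j\le R,\ 0\le t\le q_j).\tag{15}$$

Taking $t=q_{j-1}$ and summing over the rounds gives

$$\mu_{0,q_j}(x)\le4n^3\,2^{-m_{j-1}}.\tag{16}$$

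**A good chain reveals $\sigma$.** Suppose that $x$ has a chain with slack $w$ and delay $E$. Since $x\in G_{j,\sigma_j}$, eq. (12) gives a constant $c'$, independent of $c$, such that for each $j$ some stage has

$$D_i\le m_j+c'w,\qquad L_i\le q_j+E+c'w.$$

The first stage satisfying the first inequality also satisfies the second. Let $C_j$ be its model from Lemma 2.1. As the numbers $m_j$ decrease, $C_1\supseteq\dots\supseteq C_R\ni x$. The interval $I_j$ of a shortest program for $C_j$ satisfies

$$|I_j|\ge2^{-q_j-E-O(w)},\qquad\frac{|I_j|}{|C_j|}\ge2^{-m_j-O(w)}.\tag{17}$$

We prove by induction on $j<R$ that every model $A$ with $x\in A\subseteq C_j$ reveals $\sigma_j$ in round $j$. At $j=R$ we shall reach a contradiction.

Let $1\le j\le R$, and assume the claim for all earlier rounds. By nestedness, $C_j$ reveals $\sigma[j-1]$. Put $t=q_j+(R-j)\Lambda\le q_R$. The bound on (14) yields

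$$|I_j\cap[\omega_t,\omega)|\le n^32^{-t-(j-1)\Lambda}\le n^32^{-q_j-E-v}\le|I_j|/4.\tag{18}$$

Here we used $(R-1)\Lambda\ge E+v$, eq. (17), and that $c$ is large.

Suppose that $j<R$. By (10), $t\le q_{j+1}$, so at most a quarter of $I_j$ lies beyond $\omega_{q_{j+1}}$. Next, eq. (15) for round $j+1$ gives

$$\frac{|I_j\cap[\omega_{q_j+v},\omega_{q_{j+1}})|}{|C_j|}\le\mu_{q_j+v,\,q_{j+1}}(x)\le2n^32^{-m_j-v}\le\frac{|I_j|}{4|C_j|}.$$

At least half of $I_j$ therefore lies below $\omega_{q_j+v}$. For $x\in A\subseteq C_j$, it follows that

$$\mu_{q_j+v}(A)\ge\frac{|I_j|}{2|C_j|}\ge2^{-m_j-v}.$$

On the other hand, since $x\in A$, eq. (16) gives

$$\mu_{q_j}(A)\le4n^32^{-m_j-2v}<2^{-m_j-v},\qquad\mu_{T_{j+1}}(A)\le4n^32^{-m_j}<2^{-m_j+v}.$$

These inequalities establish (13) and complete the induction.

For $j=R$ we have $t=q_R$. Eqs. (17) and (18) then give

$$\mu_{0,q_R}(x)\ge\frac{3|I_R|}{4|C_R|}\ge2^{-m_R-O(w)}.$$

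But (16) bounds the same quantity by $4n^32^{-m_R-2v}$. For sufficiently large $c$ this is a contradiction. ∎

Let $E(n,k,\delta)$ be the least integer such that every $x\in\mathcal B^n$ with $K(x)\le k$ has a chain with this delay and slack $\delta$.

**Corollary 4.1 (The price of compressing incrementally).** *There is a constant $c$ such that, whenever $k\le n$ and $c\log n\le\delta=o(\sqrt k)$,*

$$E(n,k,\delta)=(1+o(1))\sqrt{2k\log(n/\delta^2)}.$$

*Moreover, $E(n,k,c\log n)=(1+o(1))\sqrt{2k\log n}$ whenever $k\le n$ and $k/\log n\to\infty$.*

*Proof.* Apply Theorem 3.2 with $w$ the integer part of a sufficiently small fixed fraction of $\delta$, and Theorem 4.1 with $w=\lceil\delta\rceil$. Under either hypothesis, both choices give $\Lambda=\log(n/\delta^2)+O(1)\to\infty$ and $w=o(\sqrt{k\Lambda})$. ∎

Taking $k=n$ shows that delay and slack cannot both be $o(\sqrt n)$. The greedy scheme is thus within a factor $O(\log n)$ of the best common bound on the two.

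## 5 Discussion

### 5.1 Why features must refer to their predecessors

Call a feature *stand-alone total* if it is a program for $U$ that halts on every residual and receives no other input. These are the features of [4] with totality added. Delay and slack are defined for sequences of such features as before.

**Theorem 5.1.** *For all large $n$, some string of length $n+O(\log n)$ has no sequence of stand-alone total features with delay and slack $0.05n$.*

*Proof.* We use the theorem on shapes of the structure function ([10], in the form of [9, Theorem 5]). Let $\lambda$ be a nonincreasing integer function with $\lambda(0)\le n$ and $\lambda(\alpha)=k$ for $\alpha\ge k$, and suppose that $\lambda$ has complexity $O(\log n)$. Then some $x$ of length $n+O(\log n)$ has $\lambda_x=\lambda$ up to $O(\log n)$ in argument and value.

Choose $\lambda$ equal to $n$ below $0.1n$, to $0.7n$ from $0.1n$ to $0.2n$, and to $0.3n$ afterwards. We omit terms $O(\log n)$ in the rest of the proof.

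Suppose that the longest feature up to stage $i$ has length $a$. The programs of length at most $a$ that halt on all inputs of length at most $l(x)$ form a prefix-free set. They can be listed once their number is known. Consider all strings of length $l(x)$ that have an incremental description by such programs with the same $L_i$ and $l(r_i)$. This model contains $x$, has complexity at most $a$, and has at most $2^{D_i}$ elements. Hence $\lambda_x(a)\le a+D_i\le L_i+D_i$.

A stage matching the first drop of $\lambda$ has $L_i\le0.15n$ and $D_i\le0.75n$. Since $L_i+D_i\le0.9n$, it contains a feature of length between $0.1n$ and $0.15n$.

A stage matching the second drop has $L_i\le0.25n$ and $D_i\le0.35n$. Since $L_i+D_i\le0.6n$, it contains a feature of length at least $0.2n$. It therefore comes later and contains both features. This gives $L_i\ge0.3n$, a contradiction. ∎

### 5.2 Searching for features

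Our decoders and descriptive maps are computable, but we give no bound on their running time. Choosing the features uses the halting problem, as it does in eq. (1).

The greedy scheme never revises a feature, whereas the encoder of Theorem 3.2 chooses its codewords with the whole chain in view. We do not know whether a shortest-feature rule can attain logarithmic slack together with the optimal delay. The lower bound applies to all encoders, since it uses only the nestedness and the sizes of the models in a chain.

## 6 Conclusions

The optimality of incremental compression can be extended from the last stage to all stages. One sequence of total, nearly independent features reaches $K(x)+O(\log n)$ and, on the way, matches the best model of every complexity to logarithmic precision. Each match may require about $\sqrt{2K(x)\log n}$ additional feature bits, and in the worst case no chain can manage with asymptotically fewer.
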